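# Attainable spectra of random recurrent networks with correlated rank-one structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a feedback loop on a random recurrent network adds a rank-one term that depends on the random matrix. The resulting spectrum is usually pictured as an unchanged circular bulk plus a few outliers. This picture is a theorem for independent terms, but for correlated ones it rests on simulations. Here we determine every limiting spectrum that a loop of given norm can produce, for a Gaussian random matrix, an independent Gaussian feedback vector and an arbitrary readout. The answer is a single sharp inequality linking the norm of the loop, its overlaps with the random matrix, and the eigenvalue distribution. It yields a closed formula for the least norm needed to obtain any prescribed bulk and outliers. In particular, the bulk is not invariant. If it has radius $g$, a loop of norm $L$ can displace a fraction $L^2/(g^2+L^2)$ of all eigenvalues, and no more. No loop of bounded norm can clear any part of the edge.

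## I. Introduction

Recurrent connectivity is often modeled as a random matrix plus a low-rank term that carries the computation [1–3]. In the echo state and FORCE frameworks, the low-rank term is a feedback loop with a trained readout [4,5]. Training makes the loop depend on the random matrix. To know what such a loop can do to the modes of a network, one has to understand perturbations that are adapted to the matrix they perturb.

The independent case is well understood. A bounded perturbation of low rank leaves the circular law intact [6] and adds finitely many outliers [7,8]. Recent work describes these outliers in more detail and for more general ensembles [9]. At the other extreme, control theory shows that a single loop can place all eigenvalues of a controllable system at will [10], a fact used in models of thalamocortical loops [11]. This does not tell us which spectra remain available when the norm of the loop stays bounded as the network grows.

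Schuessler et al. [1] began the study of this intermediate regime. They expressed the outliers through a sequence of overlaps between the loop and the random matrix. They also proposed a formula for the norm needed to place several outliers, derived it for one and two, and checked it numerically for more. Their simulations showed no change in the bulk. It remained unknown whether a bounded correlated loop can change the bulk, and if so, how and at what cost.

We solve this problem with no assumption on the readout. For a bulk of radius $g$, the least norm $L_*$ that produces an eigenvalue distribution $\mu$ and a set of outliers $\Lambda$ is given by

$$
1+\frac{L_*^2}{g^2}
=\prod_{\lambda\in\Lambda}\frac{|\lambda|^2}{g^2}\;
\exp\left(\frac1\pi\int_{\Omega_\mu}\frac{d^2z}{g^2-|z|^2}\right).
\tag{1}
$$

Here $\Omega_\mu$ is the set where the logarithmic potential of $\mu$ lies strictly below that of the circular law. If it lies above anywhere, no bounded norm suffices. The product is the formula proposed in Ref. [1], and the exponential is the cost of reshaping the bulk. Equation (1) follows from a complete description of the overlaps and eigenvalue distributions that can occur together at a given norm.

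## II. Network model

We consider the rate network of Ref. [1],

$$
\dot x=-x+W\tanh(x),\qquad W=J+mn^T .
$$

The entries $J_{ij}\sim\mathcal N(0,g^2/N)$ are independent, and $m$ is an independent isotropic Gaussian vector. The readout $n\in\mathbb R^N$ may depend on $J$ and $m$ in any way. We measure the strength of the loop by $\|mn^T\|=\|m\|\|n\|$. The Jacobian at the origin is $W-1$, and our object is the spectrum of $W$.

Dividing $W$ by $g$, we may take $g=1$. Rescaling $n$, we may take $m_i\sim\mathcal N(0,1/N)$, so that $\|m\|\to1$. We use these conventions unless $g$ is displayed.

We write $\mathbb D$ for the open unit disc, $\mathbb D_e$ for its exterior including $\infty$, and $\int_{\mathbb T}$ for the mean over the unit circle. With $da=d^2z/\pi$, the circular law is $\sigma=a|_{\mathbb D}$. The empirical eigenvalue distribution of a matrix $M$ is $\mu_M$. "Symmetric" means invariant under complex conjugation, and "with high probability" means with probability tending to one as $N\to\infty$.

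## III. Spectrum of the connectivity

### A. Overlaps and bulk

Following Ref. [1], define the overlaps $\theta_k(n)=n^TJ^km$. By the matrix determinant lemma,

$$
f_N(z):=\frac{\det(z-W)}{\det(z-J)}=1-n^T(z-J)^{-1}m .
\tag{2}
$$

Expanding at infinity suggests attaching to a real sequence $\theta\in\ell^2$ the function

$$
f(z)=1-\sum_{k\ge0}\theta_kz^{-k-1}.
$$

It belongs to the Hardy space $H^2$ of $\mathbb D_e$. The outlier equation of Ref. [1] reads $f(\lambda)=0$.

To describe the bulk, we use the potential $U_\mu(z)=\int\log|z-\zeta|\,d\mu(\zeta)$. The potential $U=U_\sigma$ of the circular law is $(|z|^2-1)/2$ in $\mathbb D$ and $\log|z|$ outside. We call a symmetric, compactly supported probability measure $\mu$ *admissible* if $U_\mu\le U$ everywhere, and we then set

$$
\Omega_\mu=\{z:U_\mu(z)<U(z)\}.
$$

This is an open subset of $\mathbb D$, and $\mu$ coincides with $\sigma$ outside it (Appendix C). It is thus the region in which eigenvalues have been rearranged. One-sided bounds on potentials are familiar from the theory of non-normal matrices [12]. They constrain the spectrum but do not determine its cost.

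### B. Spectra attainable with a given norm

For $\Omega\subset\mathbb D$, define

$$
\mathcal I(f,\Omega)=\int_{\mathbb T}|f|^2e^{\omega_\Omega},
\qquad
\omega_\Omega(z)=\int_\Omega\frac{da(\zeta)}{|z-\zeta|^2}.
\tag{3}
$$

We compare the random set of all outcomes available at norm $L$ with a deterministic set:

$$
\begin{aligned}
\mathcal S_N(L)&=\{(\theta(n),\mu_W):\ n\in\mathbb R^N,\ \|mn^T\|\le L\},\\
\mathcal S(L)&=\{(\theta,\mu):\ \theta\in\ell^2,\ \mu\text{ admissible},\ \mathcal I(f,\Omega_\mu)\le1+L^2\}.
\end{aligned}
$$

The distance between two pairs is $\sum_k2^{-k}\min(1,|\theta_k-\theta_k'|)$ plus the bounded Lipschitz distance between the measures.

**Theorem 1.** *For every $L\ge0$, the set $\mathcal S(L)$ is compact, and $\mathcal S_N(L)\to\mathcal S(L)$ in Hausdorff distance, in probability.*

The inequality $\mathcal I\le1+L^2$ therefore constrains all readouts simultaneously, whichever learning rule produced them. Conversely, every admissible pair that satisfies it is realized by some readout.

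The proof occupies Appendices A–E, and we outline it here. On $\Omega_\mu$, the numerator in Eq. (2) is exponentially smaller than the denominator. Hence $f_N$ tends to $0$ on $\Omega_\mu$ and to $f$ on $\mathbb D_e$. This forces $n$ to be almost orthogonal to the eigenvectors of $J$ with eigenvalues in $\Omega_\mu$.

Once these eigenvectors are projected out, the vectors $(z-J)^{-1}m$ have a deterministic limiting Gram matrix. Minimizing $\|n\|$ then becomes an interpolation problem in a reproducing kernel Hilbert space. We solve it exactly, and its value is Eq. (3).

The converse needs a further step. The solution of the limiting problem only makes $f_N$ small on $\Omega_\mu$, whereas we must give it of order $N$ exact zeros. We show that all of them can be imposed at once by a correction of arbitrarily small norm.

### C. Least norm for a given spectrum

Let $\mu$ be admissible, and let $\Lambda$ be a finite symmetric multiset in $\{1<|z|<\infty\}$. A sequence of readouts *realizes* $(\mu,\Lambda)$ if, in probability, $\mu_W\to\mu$ and, for every small $\varepsilon>0$, the eigenvalues of modulus above $1+\varepsilon$ converge to $\Lambda$.

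**Theorem 2.** *Let $L_*\in[0,\infty]$ be given by Eq. (1) with $g=1$. For each $L<L_*$, every realizing sequence has $\|mn^T\|>L$ with high probability. If $L_*<\infty$, some realizing sequence has $\|mn^T\|\to L_*$ in probability.*

*Proof.* At bounded norm, convergence of the overlaps implies $f_N\to f$ locally uniformly in $\mathbb D_e$ (Appendix D). By Hurwitz's theorem, the outliers converge to the zeros of $f$. By Theorem 1, it remains to minimize $\mathcal I(f,\Omega)$ over functions $f$ vanishing on $\Lambda$, with $\Omega=\Omega_\mu$. Jensen's inequality and Jensen's formula give

$$
\log\mathcal I\ \ge\ \int_{\mathbb T}\log|f|^2+\int_{\mathbb T}\omega_\Omega
\ \ge\ \sum_{\lambda\in\Lambda}\log|\lambda|^2+\int_\Omega\frac{da(\zeta)}{1-|\zeta|^2}.
\tag{4}
$$

If the last integral is finite, take

$$
f(z)=\prod_{\lambda\in\Lambda}\frac{z-\lambda}{z-1/\bar\lambda}\;
\exp\left(-\int_\Omega\frac{\zeta}{z-\zeta}\,\frac{da(\zeta)}{1-|\zeta|^2}\right).
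$$

This function has real coefficients, equals $1$ at infinity, and vanishes exactly on $\Lambda$. On the circle, the product has modulus $\prod|\lambda|$. Since $2\operatorname{Re}\frac{\zeta}{z-\zeta}=\frac{|z|^2-|\zeta|^2}{|z-\zeta|^2}-1$, the exponential is a bounded outer function with squared boundary modulus $\exp(\int_{\mathbb T}\omega_\Omega-\omega_\Omega)$. Both inequalities in Eq. (4) are thus equalities. ∎

## IV. Changes of the bulk

### A. Readouts that preserve the circular law

Reference [1] uses two families of readouts. Both preserve the circular law, because their overlaps use up all of their norm.

(i) Let $n=\sum_k\theta_kJ^km$ with exponentially decaying $\theta_k$. By Lemma 2 of Appendix A, the Gram matrix of the vectors $(z-J)^{-1}m$, $|z|>1$, tends to $1/(z\bar w-1)$. Cauchy's formula then shows that the overlaps tend to $\theta$ and that $1+\|n\|^2\to\int_{\mathbb T}|f|^2$. A nonempty $\Omega_\mu$ would make $\mathcal I$ strictly larger than this. Theorem 1 therefore gives $\mu_W\to\sigma$.

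(ii) Let $n$ be the least-squares readout that places distinct outliers $\Lambda$. By the same Gram limit, $1+\|n\|^2$ tends to the minimum of $\int_{\mathbb T}|f|^2$ over $f$ vanishing on $\Lambda$. By the proof of Theorem 2, this minimum is $\prod|\lambda|^2$, as proposed in Ref. [1]. The same extremal value is classical in control theory [13]. Equation (4) now leaves no room for further outliers or for a change of the bulk.

### B. Largest possible change

Among sets of given area, a centered disc minimizes the last integral in Eq. (4). Hence every $\mu$ attainable at norm $L$ satisfies

$$
\sup_S|\mu(S)-\sigma(S)|\ \le\ a(\Omega_\mu)\ \le\ \frac{L^2}{1+L^2}.
\tag{5}
$$

Equality holds for $\mu=\alpha\delta_0+\sigma|_{\{|z|^2>\alpha\}}$ with $\alpha=L^2/(1+L^2)$. Here $\Omega_\mu=\{|z|^2<\alpha\}$ and $\mathcal I(1,\Omega_\mu)=1/(1-\alpha)$. A loop whose norm equals the bulk radius can thus collapse half of all eigenvalues onto the origin. Since $f=1$, all its overlaps vanish in the limit, so they cannot detect this change.

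This example can also be solved at finite size, by an argument independent of Theorem 1 (Appendix F).

**Proposition 3.** *Let $2\le K\le N$. The least value of $\|mn^T\|^2$ for which $0$ is an eigenvalue of $W$ of algebraic multiplicity at least $K$ is distributed as $Y_1/(NY_2)$. Here $Y_1$ is chi-squared with $K$ degrees of freedom, and $Y_2$ is an independent $\mathrm{Beta}\big(\frac{N-K+1}2,\frac{K-1}2\big)$ variable.*

For $K/N\to\alpha<1$, this ratio tends to $\alpha/(1-\alpha)$, in agreement with Eq. (1).

### C. Rigidity of the edge

Suppose an admissible $\mu$ vanishes in a neighborhood $V$ of a point on the unit circle. Then $\Omega_\mu$ contains almost all of $V\cap\mathbb D$, and the integral in Eq. (1) diverges. At bounded norm, the support of $\mu$ therefore contains the whole circle. Collapsing 99% of the bulk has a finite cost, but shrinking its radius by 1% does not.

This settles what a bounded loop can do to the instability of the origin for $g>1$. The mass of the open half-plane of unstable eigenvalues is positive and lower semicontinuous on the compact set of attainable spectra. Hence for each $L$ there is $c>0$ such that, with high probability, every loop of norm at most $L$ leaves at least $cN$ unstable modes. On the other hand, Sec. IV B shows that their fraction can be brought below $g^2/(g^2+L^2)$.

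## V. Correlations in both structure vectors

Reference [1] asks how much depends on the independence of $m$ from $J$. Two of the conclusions survive when both vectors are arbitrary (Appendix G).

**Theorem 4.** *Let $P$ range over all real matrices of rank at most one.*

*(i) If $L_N\to0$, then $\mu_{J+P}\to\sigma$ in probability, uniformly over $\|P\|\le L_N$.*

*(ii) Fix $r>1$. With high probability, for every $P$ the eigenvalues $\lambda$ of $J+P$ satisfy*

$$
\prod_{|\lambda|>r}\frac{|\lambda|}{r}\ \le\ 1+\frac{2r}{(r-1)^2}\,\|P\| .
$$

Together with Sec. IV B, part (i) shows that the circular law withstands all rank-one perturbations of norm at most $L_N$ if and only if $L_N\to0$. Part (ii) shows that the cost of outliers at a fixed distance from the bulk remains exponential in their number.

## VI. Discussion

We determined which overlaps, outliers and bulk distributions a correlated feedback loop can produce, and at what norm. The costs of outliers and of bulk changes multiply. The cost of a bulk change depends only on the region $\Omega_\mu$, and not on how the eigenvalues are arranged inside it. The picture of a fixed bulk with outliers is correct when the overlaps account for the whole norm of the loop. Any excess of order one can be used to move a positive fraction of the eigenvalues.

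The proof draws on several existing tools. Triangular forms of Gaussian matrices and their invariant subspaces were studied in Refs. [14,15]. The recursion in Lemma 2 follows Chalker and Mehlig [16], and a limiting resolvent formula of this kind is due to Dykema and Haagerup [15]. The limiting kernel is the reciprocal of an exponential transform, whose links to hyponormal operators and quadrature domains are developed in Refs. [17,18]. The steps that turn these tools into a sharp result are the interpolation identity of Lemma 4 and the uniform bound (E1).

Our results concern Gaussian matrices, rank one, and the linearization at the origin. We have not determined the exact cost for higher rank or for two correlated vectors. Whether common learning rules use the freedom to reshape the bulk is also open. Theorem 1 gives a test, since they can do so only if $\|mn^T\|^2$ exceeds the sum of the squared limiting overlaps.

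## Appendix A: Estimates for the random connectivity

Constants $C,c>0$ are independent of $N$ and may change from line to line. Inner products are linear in the first argument. We write $\chi(z)=\det(z-J)$ and $J=\sum_i\lambda_ir_il_i^T$, where $l_i^Tr_j=\delta_{ij}$, $\|r_i\|=1$, and conjugate eigenvalues have conjugate eigenvectors.

We use four known results.

**(K1)** The spectral radius of $J$ tends to $1$, and $\|J^k\|\le k+1+o(1)$ for fixed $k$, in probability [19]. With high probability, the 1-Wasserstein distance from $\mu_J$ to $\sigma$ is at most $N^{-1/3}$ [20].

**(K2)** With high probability, $\min_{i\ne j}|\lambda_i-\lambda_j|\ge N^{-C}$ and $\max_i\|l_i\|\le N^C$ [21].

**(K3)** The unordered configuration of real eigenvalues $x$ and upper half-plane eigenvalues $x+iy$ of $\sqrt NJ$ has density [14,22]

$$
c_N\,|\mathcal V|\prod_{\rm real}e^{-x^2/2}\prod_{y>0}2e^{y^2-x^2}\operatorname{erfc}(\sqrt2\,y),
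\qquad c_N=\frac{2^{-N(N+1)/4}}{\prod_{j\le N}\Gamma(j/2)} .
$$

Here $\mathcal V$ is the Vandermonde determinant of all $N$ eigenvalues.

**(K4)** Order the real eigenvalues and conjugate pairs by any rule that depends only on the spectrum. Then $J$ is orthogonally similar to $D+X$, where $D$ is block diagonal with blocks of size one or two in that order, and $X$ is strictly block upper triangular. Given $D$, the free entries of $X$ are independent $\mathcal N(0,1/N)$. Each $2\times2$ block is unitarily similar to $\begin{pmatrix}\lambda&\delta\\0&\bar\lambda\end{pmatrix}$. Given the spectrum, the $\delta\ge0$ are independent, with densities proportional to

$$
\delta\,\big(\delta^2+4(\operatorname{Im}\lambda)^2\big)^{-1/2}e^{-N\delta^2/2}.
$$

This is the real Schur decomposition of Ref. [14], whose Jacobian does not depend on the order of the blocks. The middle factor decreases in $\delta$, so $\mathbb P(\delta>t)\le e^{-Nt^2/2}$.

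**Lemma 1.** *With high probability, for all $i$ and all $|z|\le1$,*

$$
|l_i^Tm|\ge N^{-2}\|l_i\|,\qquad
\left|\frac{\chi(z)}{z-\lambda_i}\right|\le N^Ce^{NU(z)},\qquad
|\chi'(\lambda_i)|\ge N^{-C}e^{NU(\lambda_i)} .
$$

*Proof.* Since $m$ is independent of $J$, the first bound fails for a given $i$ with probability $O(N^{-3/2})$.

Expanding $\chi$ in principal minors gives

$$
\mathbb E|\chi(z)|^2=\frac{N!}{N^N}\sum_{j\le N}\frac{(N|z|^2)^j}{j!}\le C\sqrt N\,e^{N(|z|^2-1)} .
$$

Apply Markov's inequality to the integral of $|\chi|^2e^{-N(|z|^2-1)}$ over $|z|\le2$, and then the submean inequality on discs of radius $1/N$. This gives $|\chi(z)|\le N^Ce^{N(|z|^2-1)/2}$ for all $|z|\le3/2$. One of the circles of radius $1/N$ and $3/N$ about $z$ stays at distance at least $1/N$ from $\lambda_i$. The maximum principle on that circle gives the second bound.

For the third bound, note that removing a real eigenvalue divides $|\mathcal V|$ by $|\chi'(\lambda)|$. Removing a conjugate pair divides it by $|\chi'(\lambda)|^2/(2\operatorname{Im}\lambda)$. In (K3), the remaining eigenvalues integrate to $1/c_{N-1}$ or $1/c_{N-2}$. Now rescale, and use Stirling's formula, $\operatorname{erfc}(t)\le e^{-t^2}$ and $U\le(|z|^2-1)/2$. For $h\ge0$ we obtain

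$$
\mathbb E\sum_{\lambda_i\in\mathbb R}\frac{h(\lambda_i)}{|\chi'(\lambda_i)|}\le N^C\!\int_{\mathbb R}he^{-NU}dx,
\qquad
\mathbb E\!\!\sum_{\operatorname{Im}\lambda_i>0}\!\!\frac{h(\lambda_i)\operatorname{Im}\lambda_i}{|\chi'(\lambda_i)|^2}\le N^C\!\int he^{-2NU}da .
$$

Take $h=e^{NU}$ and $h=e^{2NU}$, respectively, restricted to $|z|\le3$. Markov's inequality finishes the proof, because (K2) gives $2\operatorname{Im}\lambda_i\ge N^{-C}$ in the second sum. ∎

A *disc set* is a symmetric, finite, possibly empty union of open discs with rational centers and radii. Let $A$ be a disc set or the complement of one. Let $\Pi$ be the orthogonal projection onto $\{r_i:\lambda_i\notin A\}^\perp$. It is a real matrix. The compression $J_A$ of $J$ to the range of $\Pi$ has the eigenvalues $\lambda_i\in A$, and $\Pi J=J_A\Pi$. Define

$$
y(z)=(z-J_A)^{-1}\Pi m,\qquad
\mathcal K_A(z,w)=\exp\int_{A\cap\mathbb D}\frac{da(\zeta)}{(z-\zeta)(\bar w-\bar\zeta)} .
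$$

Off the spectrum of $J$, we have $y(z)=\Pi(z-J)^{-1}m$.

**Lemma 2.** *If $Z$ is compact and disjoint from $\bar A\cap\bar{\mathbb D}$, then with high probability*

$$
\sup_{z,w\in Z}\big|1+\langle y(z),y(w)\rangle-\mathcal K_A(z,w)\big|\le N^{-1/8}.
$$

*Proof.* In (K4), put the eigenvalues outside $A$ first, so that $J_A$ is the lower right corner. In this basis, $m$ is still an independent Gaussian vector. Condition on $D$. We may assume that the Wasserstein bound holds, that all $\delta\le N^{-1/3}$, and that the spectrum of $J_A$ stays a fixed distance from a neighborhood of $Z$.

Number the blocks of $J_A$ from $1$. Back substitution gives the block components of $y$:

$$
y_j(z)=(z-D_j)^{-1}h_j(z),\qquad h_j(z)=m_j+\sum_{i>j}X_{ji}y_i(z).
$$

Set $s_j(z,w)=1+\sum_{i\ge j}\langle y_i(z),y_i(w)\rangle$. Given the rows below block $j$, the vector $h_j$ is centered Gaussian, and $\mathbb E\,h_j(z)h_j(w)^*$ is $s_{j+1}(z,w)/N$ times the identity. Therefore

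$$
s_j=(1+t_j/N)\,s_{j+1}+\varepsilon_j,\qquad
t_j=\operatorname{tr}\big[(z-D_j)^{-1}((w-D_j)^{-1})^*\big].
$$

The $\varepsilon_j$ are martingale differences with conditional second moments at most $CN^{-2}s_{j+1}(z,z)s_{j+1}(w,w)$.

Taking $z=w$ gives $\mathbb Es_j^2\le(1+C/N)\,\mathbb Es_{j+1}^2$, so these moments are bounded. It follows that $s_1-\prod_j(1+t_j/N)$ has $L^2$ norm $O(N^{-1/2})$. This difference is holomorphic in $(z,\bar w)$, so the submean inequality gives the same bound for its supremum over $Z\times Z$.

Finally,

$$
\sum_j\log(1+t_j/N)=\int_A\frac{d\mu_J(\zeta)}{(z-\zeta)(\bar w-\bar\zeta)}+O(N^{-1/3}).
$$

Smoothing the indicator of $A$ on the scale $N^{-1/6}$ and using (K1), we may replace $\mu_J$ by $\sigma$ with error $O(N^{-1/6})$. ∎

**Good sequences.** Call a deterministic sequence of pairs $(J,m)$ with $N\to\infty$ *good* if it has the following properties.

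- Both $\|m\|$ and the spectral radius tend to $1$, and no eigenvalue lies in $\mathbb Q+i\mathbb Q$.
- For large $N$, we have $\|J\|\le3$, and the Wasserstein bound, (K2) and Lemma 1 hold.
- Lemma 2 holds for large $N$, for each $A$ and $Z$.

It is enough to consider sets $Z$ that are finite unions of closed rational discs, so these are countably many conditions. By the Borel–Cantelli lemma, every sequence of sizes has a subsequence that is almost surely good. It therefore suffices to prove Theorem 1 along a good sequence, which we fix from here through Appendix E.

**Lemma 3.** *Let $V\subset\mathbb D$ be open and symmetric, let $Z\subset V$ be compact, and let $p>0$. For large $N$, every rational function $F$ without poles in $V$ or on the spectrum of $J$ satisfies*

$$
\sup_Z|F|\le C\|F(J)m\|+N^{-p}\sup_V|F| .
$$

*Proof.* Choose a disc set $A$ with $Z\subset A$ and $\bar A\subset V$. Choose a cycle $\Gamma$ in $V\setminus\bar A$ that winds once around $\bar A$ and around no point outside $V$. Then

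$$
\Pi F(J)m=\frac1{2\pi i}\oint_\Gamma F(z)y(z)\,dz .
$$

The exponent in $\mathcal K_A$ is a positive semidefinite kernel, and so are its powers. Apply Lemma 2 and keep only the first power in the series for $\mathcal K_A-1$. This gives

$$
\|F(J)m\|^2\ge\int_A|F|^2da-CN^{-1/8}\sup_\Gamma|F|^2 .
$$

By the submean inequality, $\sup_Z|F|\le C\|F(J)m\|+CN^{-1/16}\sup_\Gamma|F|$. Since $\Gamma$ is again a compact subset of $V$, we can repeat the argument. Any fixed number of repetitions above $16p$ proves the claim. ∎

## Appendix B: The limiting interpolation problem

Let $B$ be a disc set with $\bar B\subset\mathbb D$, and put $\mathcal K=\mathcal K_{\mathbb C\setminus B}$. Let $\mathcal H_B$ be the Hilbert space of functions on $B\cup\mathbb D_e$ with reproducing kernel $\mathcal K$.

**Lemma 4.** *The function equal to $0$ on $B$ and to $f$ on $\mathbb D_e$ belongs to $\mathcal H_B$ if and only if $f\in H^2$. Its squared norm is then $\mathcal I(f,B)$.*

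For empty $B$, the kernel is $1/(1-1/(z\bar w))$, which is the kernel of $H^2$. For nonempty $B$, we use the exponential transform

$$
E(z,w)=\exp\left(-\int_B\frac{da(\zeta)}{(z-\zeta)(\bar w-\bar\zeta)}\right)
$$

and the following theorem of Pincus and Clancey (see Ref. [17], in particular Theorem 1.1 of Clancey's paper).

*There are an irreducible bounded operator $T$ on a Hilbert space and a vector $\xi$ such that $T^*T-TT^*=\xi\xi^*$ and the spectrum of $T$ is $\bar B$. For each $w\in\mathbb C$, the equation $(T^*-\bar w)x=\xi$ has a unique solution $x_w$ orthogonal to $\ker(T^*-\bar w)$. The map $w\mapsto x_w$ is weakly continuous, and*

$$
\langle x_w,x_z\rangle=1-E(z,w)\qquad\text{for all }z,w\in\mathbb C .
\tag{B1}
$$

The norm of a hyponormal operator equals its spectral radius, so $\|T\|<1$.

*Proof of Lemma 4.* The function $E$ is $\mathcal K$ times the exponential transform of $\mathbb D$. The latter is known explicitly [17], which gives

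$$
E(z,w)=\mathcal K(z,w)\times
\begin{cases}
|z-w|^2/(1-z\bar w),& z,w\in B,\\
(z-w)/z,& z\in\mathbb D_e,\ w\in B,\\
1-1/(z\bar w),& z,w\in\mathbb D_e .
\end{cases}
$$

*Step 1: eigenvectors.* The kernel (B1) is real-analytic on $B\times B$, so $x_w$ is smooth in norm on $B$. Put $e_w=\partial_wx_w$. Differentiating the equation for $x_w$ gives $T^*e_w=\bar we_w$. Since $\mathcal K$ is holomorphic in $(z,\bar w)$, differentiating (B1) gives

$$
\langle e_w,e_z\rangle=\frac{\mathcal K(z,w)}{1-z\bar w}\quad(z\in B),
\qquad
\langle e_w,\bar zx_z\rangle=\mathcal K(z,w)\quad(z\in\mathbb D_e).
\tag{B2}
$$

As $z\to\infty$, we have $\bar zx_z\to-\xi$. Hence $\langle e_w,\xi\rangle=-1$.

*Step 2: completeness.* Let $\mathcal M$ be the closed span of the $e_w$. If $v\perp\mathcal M$, the function $w\mapsto\langle x_w,v\rangle$ is continuous, antiholomorphic off the finitely many arcs of $\partial B$, and zero at infinity. By the theorems of Morera and Liouville, it vanishes. Thus every $x_w$ lies in $\mathcal M$.

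The commutation relation gives $(T-w)^*(T-w)e_w=\xi\langle e_w,\xi\rangle=-\xi$. Also, $(T-w)e_w$ is orthogonal to $\ker(T-w)^*$. Hence $(T-w)e_w=-x_w$, so $\mathcal M$ is invariant under both $T$ and $T^*$. By irreducibility, it is the whole space.

*Step 3: splitting the kernel.* Let $S=(1-TT^*)^{1/2}$. Define $v_w=Se_w$ on $B$ and $v_w=\bar wS^{-1}x_w$ on $\mathbb D_e$. By (B2), $\mathcal K(z,w)=\langle v_w,v_z\rangle$ whenever one of the points is in $B$. For two exterior points,

$$
\mathcal K(z,w)-\langle v_w,v_z\rangle=\frac{R(z,w)}{1-1/(z\bar w)},
$$

where

$$
R(z,w)=1+\langle(S^{-2}-1)x_w,x_z\rangle-\langle S^{-2}\bar wx_w,\bar zx_z\rangle .
\tag{B3}
$$

Put $\eta=S^{-2}\xi$, $s=\langle\eta,\xi\rangle$ and $p_w=T^*x_w=\xi+\bar wx_w$. The operator $1-T^*T=S^2-\xi\xi^*$ is positive and invertible, so $s<1$. Moreover,

$$
S^{-2}-1=T(1-T^*T)^{-1}T^*,\qquad (1-T^*T)^{-1}=S^{-2}+\frac{\eta\eta^*}{1-s}.
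$$

Substituting these identities into (B3) gives

$$
R(z,w)=1-s+\langle p_w,\eta\rangle+\langle\eta,p_z\rangle+\frac{\langle p_w,\eta\rangle\langle\eta,p_z\rangle}{1-s}
=\psi(z)\overline{\psi(w)},
$$

where $\psi(z)=(1+z\langle\eta,x_z\rangle)/\sqrt{1-s}$. This identity holds for $|z|,|w|>\|T\|$. The function $\psi$ is holomorphic there, and $\psi(\infty)=\sqrt{1-s}$. Setting $z=w$ on the unit circle in (B3) gives

$$
|\psi(z)|^2=1-\|x_z\|^2=e^{-\omega_B(z)}.
$$

*Step 4: $\psi$ has no zeros in $|z|\ge1$.* If $\psi(z)=0$, then $\bar z\langle x_z,\eta\rangle=-1$, and so

$$
T^*x_z=\bar z\,(x_z-\xi\langle x_z,\eta\rangle)=\bar z\,(1-T^*T)S^{-2}x_z .
$$

Since $(1-T^*T)^{-1}T^*=T^*S^{-2}$, the vector $S^{-2}x_z$ would be an eigenvector of $T^*$ with eigenvalue $\bar z$. This contradicts $\|T\|<1$.

*Step 5: conclusion.* By the theorem on sums of reproducing kernels [23], $\mathcal H_B$ consists of the functions $\langle v,v_z\rangle+\mathbf 1_{\mathbb D_e}(z)\psi(z)h(z)$ with $h\in H^2$. The squared norm is the minimum of $\|v\|^2+\|h\|_{H^2}^2$ over all such representations. By Step 2, a function of this form vanishes on $B$ only if $v=0$. Then $h=f/\psi$, and by Steps 3 and 4 its squared norm is $\int_{\mathbb T}|f|^2e^{\omega_B}$. ∎

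## Appendix C: Admissible distributions

Recall that $\Delta U_\mu=2\pi\mu$.

**Lemma 5.** *Let $0\le\rho\le1$ be a function and $\nu$ a finite positive measure, both of compact support. If $u=U_{\rho a}-U_\nu\ge0$, then the measures $\rho a$ and $\nu$ agree on $\{u=0\}$.*

*Proof.* If $u(z)=0$, the mean of $u$ over the circle of radius $r$ about $z$ is

$$
\int_0^r(\rho a-\nu)(\{|\zeta-z|<t\})\,\frac{dt}{t}.
$$

This mean lies between $0$ and $r^2/2$. It follows that $\nu(\{|\zeta-z|<r\})\le Cr^2$, so $\nu$ is absolutely continuous on $\{u=0\}$.

It also follows that the functions $u_r(w)=r^{-2}u(z+rw)$ are bounded in $L^1_{\rm loc}$. Since $u_r-|w|^2/2$ is superharmonic, they are precompact in $L^1_{\rm loc}$. At a density point $z$ of $\{u=0\}$, they tend to zero in measure as $r\to0$. Hence $\Delta u_r\to0$ as distributions. By Lebesgue differentiation, the density of $\rho a-\nu$ vanishes almost everywhere on $\{u=0\}$. ∎

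Let $\mu$ be admissible. Then $u=U-U_\mu$ is nonnegative and lower semicontinuous. It is superharmonic on $\mathbb D_e$ and zero at infinity. By the minimum principle, it vanishes on $\mathbb D_e$, and by semicontinuity also on the circle. Thus $\Omega_\mu$ is an open subset of $\mathbb D$. By Lemma 5, $\mu=\sigma$ outside $\Omega_\mu$.

We next recall the construction of quadrature domains [24]. Let $\nu=\sum_{j\le d}c_j\delta_{z_j}$ with $c_j>0$. Among the functions $u\ge0$ with $\Delta u\le2\pi(a-\nu)$ there is a smallest one, $u_\nu$. The set $Q=\{u_\nu>0\}$ is bounded and open, contains the $z_j$, and has a boundary of zero area. Moreover, $u_\nu=U_{a|_Q}-U_\nu$.

If $\nu$ is symmetric, its atoms lie in $\mathbb Q+i\mathbb Q$, and $\bar Q\subset\mathbb D$, we call $\mu=\nu+a|_{\mathbb D\setminus Q}$ *elementary*. Such a measure is admissible, with $\Omega_\mu=Q$. We allow $\nu=0$.

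**Lemma 6.** *For $L>0$, the pairs with elementary $\mu$ and $\mathcal I(f,\Omega_\mu)<1+L^2$ are dense in $\mathcal S(L)$.*

*Proof.* Let $(\theta,\mu)\in\mathcal S(L)$ and $\Omega=\Omega_\mu$.

*Step 1: moving away from the edge.* For $t<1$, replace $f$ by $f(\cdot/t)$. Replace $\mu$ by $t^2$ times its image under $z\mapsto tz$, plus $a|_{\{t<|z|<1\}}$. This replaces $u$ by $t^2u(\cdot/t)$ and $\Omega$ by $t\Omega$. The new pair tends to the old one as $t\to1$.

The new value of $\mathcal I$ is $M(1/t)$, where $M(r)$ is the mean of $|f|^2e^{\omega_\Omega}$ on $|z|=r$. This integrand is the diagonal of a positive semidefinite holomorphic kernel on $\mathbb D_e$. Hence $M(r)=1+\sum_{k\ge1}\gamma_kr^{-2k}$ with $\gamma_k\ge0$.

If $\bar\Omega\subset\mathbb D$, letting $r\downarrow1$ shows that $M(r)\le\mathcal I(f,\Omega)$. Monotone convergence extends this bound to all $\Omega$. Thus $\sum\gamma_k\le L^2$ and $M(1/t)\le1+t^2L^2$. We may therefore assume $\bar\Omega\subset\mathbb D$ and $\mathcal I<1+L^2$.

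*Step 2: discretization.* Put $\nu=\mu|_\Omega$, so that $u=U_{a|_\Omega}-U_\nu$. Let $\varphi$ be a radial mollifier of small support. By Vitali's covering theorem, there is a symmetric measure $\tau\le\nu*\varphi$, with arbitrarily small loss of mass, that is a finite sum of uniform measures on small disjoint rational discs.

Let $\nu'$ be obtained by moving the mass of each disc to its center. The function

$$
u'=u*\varphi+U_\tau-U_{\nu'}
$$

is nonnegative, is supported near $\bar\Omega$, and satisfies $\Delta u'\le2\pi(a-\nu')$. Hence $u_{\nu'}\le u'$, and the quadrature domain $Q'$ of $\nu'$ lies in a fixed compact subset of $\mathbb D$.

Refine the construction so that $\nu'\to\nu$ weakly and $u'\to u$ in $L^1$. Any weak limit point $\rho$ of $\mathbf 1_{Q'}$ then satisfies $0\le U_{\rho a}-U_\nu\le u$. By Lemma 5, $\rho=0$ almost everywhere outside $\Omega$. Since $\rho\le1$ and $\int\rho\,da=\nu(\mathbb C)=a(\Omega)$, we get $\rho=\mathbf 1_\Omega$.

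Weak convergence of indicators to an indicator implies convergence in $L^1$. The elementary measures therefore tend to $\mu$, and $\mathcal I(f,Q')\to\mathcal I(f,\Omega)$. ∎

## Appendix D: Lower bound on the norm

For large $N$, all sets $\mathcal S_N(L)$ lie in one compact set, since $|\theta_k|\le3^kL$ and $\|W\|\le3+L$. Suppose that, along a subsequence, $\limsup\|n\|\le L$, $\theta(n)\to\theta$ and $\mu_W\to\mu$. We show that $(\theta,\mu)\in\mathcal S(L)$.

*Step 1: admissibility.* Write

$$
f_N(z)=1-\sum_i\frac{\rho_i}{z-\lambda_i},\qquad
\rho_i=(n^Tr_i)(l_i^Tm)=-\frac{\det(\lambda_i-W)}{\chi'(\lambda_i)} .
$$

By (K2), $|f_N|\le N^C$ outside the discs of radius $1/N$ about the $\lambda_i$. The total area of these discs tends to zero. On the other hand, $N^{-1}\log|f_N|\to U_\mu-U$ in $L^1_{\rm loc}$. Thus $U_\mu\le U$ almost everywhere, and hence everywhere by subharmonicity. So $\mu$ is admissible, and $f_N\to0$ in measure on $\Omega_\mu$.

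*Step 2: small residues.* Let $B$ be a disc set with $\bar B\subset\Omega_\mu$. If $z_N\to z$, weak convergence gives $\limsup U_{\mu_W}(z_N)\le U_\mu(z)$. By compactness, $U_{\mu_W}\le U-c$ on $\bar B$ for large $N$. The last bound of Lemma 1 now yields

$$
|\rho_i|\le e^{-cN}\qquad\text{for }\lambda_i\in B .
\tag{D1}
$$

Consequently, the function $\tilde f_N=1-\sum_{\lambda_i\notin B}\rho_i/(z-\lambda_i)$ also tends to zero in measure on $B$. So far, we have used no property of $m$ other than its bounded norm.

*Step 3: passage to the limit.* Put

$$
n'=n-\sum_{\lambda_i\in B}(n^Tr_i)\,l_i .
$$

This vector is real and orthogonal to the $r_i$ with $\lambda_i\in B$. By (D1) and the first bound of Lemma 1, $\|n-n'\|\to0$. With $A=\mathbb C\setminus B$, we have $\tilde f_N(z)=1-n'^Ty(z)$.

By Lemma 2, the holomorphic functions $\tilde f_N$ are locally bounded on $B$. They therefore tend to zero locally uniformly there. Similarly, Lemma 2 with $A=\mathbb C$ shows that $f_N$ is locally bounded on $\mathbb D_e$. Its coefficients at infinity converge, so both $f_N$ and $\tilde f_N$ tend to $f$ locally uniformly on $\mathbb D_e$.

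For finitely many points $w_j\in B\cup\mathbb D_e$ and coefficients $b_j$, the Cauchy–Schwarz inequality gives

$$
\Big|\sum_jb_j\tilde f_N(w_j)\Big|^2\le(1+\|n'\|^2)\sum_{i,j}b_i\bar b_j\big(1+\langle y(w_i),y(w_j)\rangle\big).
$$

In the limit, this says that $f\mathbf 1_{\mathbb D_e}$ belongs to $\mathcal H_B$ and has squared norm at most $1+L^2$. By Lemma 4, $\theta\in\ell^2$ and $\mathcal I(f,B)\le1+L^2$. Letting $B$ increase to $\Omega_\mu$ completes the proof.

## Appendix E: Construction of an optimal readout

Let $\mu=\nu+\beta$ be elementary, with $\nu=\sum_{j\le d}c_j\delta_{z_j}$ and $\beta=a|_{\mathbb D\setminus Q}$. Let $\theta\in\ell^2$. We construct real readouts with

$$
\theta(n)\to\theta,\qquad \mu_W\to\mu,\qquad \limsup\,(1+\|n\|^2)\le\mathcal I(f,Q).
$$

If $\nu=0$, take $B$ empty and $n_1=0$ below.

Put $K_j=\lceil c_jN\rceil$, $K=\sum_jK_j$ and $q(z)=\prod_j(z-z_j)^{K_j}$. Let $\mathcal R$ be the space of functions $p/q$ with $p$ a polynomial of degree less than $K$.

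*Step 1: a bound uniform over $\mathcal R$.* We claim that for every compact $Z\subset\mathbb D\setminus\bar Q$ and all large $N$,

$$
\sup_Z|F|\le C\,\|F(J)m\|\qquad\text{for all }F\in\mathcal R .
\tag{E1}
$$

The dimension of $\mathcal R$ is proportional to $N$, but $C$ does not depend on $N$. By Lemma 3, it suffices to prove the bound on $\mathbb D\setminus\bar Q$ with $N^C$ in place of $C$.

We use Hörmander's extension theorem [25, Theorem 4.4.3], combined with the submean inequality. It states that if $\varphi$ is subharmonic and Lipschitz on $\mathbb C$, there is an entire function $s_0$ with

$$
s_0(0)=e^{\varphi(0)},\qquad |s_0(w)|\le C(1+|w|)^3e^{\varphi(w)} .
$$

Here $C$ depends only on the Lipschitz constant.

Fix $z\in\mathbb D\setminus\bar Q$, and fix $N_0$ with $N_0\,\beta(\mathbb C)\ge d+3$. The potential $U_\beta$ is Lipschitz. Apply the theorem to $\varphi(w)=(N-N_0)U_\beta(z+w/N)$, and put $s(\zeta)=s_0(N(\zeta-z))$. By its growth, $s$ is a polynomial of degree at most $(N-N_0)\beta(\mathbb C)+3\le N-K$.

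Since $U_\nu+U_\beta\le U$, with equality at $z$, we have

$$
|q(\zeta)s(\zeta)|\le CN^3e^{NU(\zeta)}\quad(|\zeta|\le3),\qquad |q(z)s(z)|\ge c\,e^{NU(z)} .
$$

The constants do not depend on $z$. The polynomial $Fqs$ has degree less than $N$, so Lagrange interpolation gives

$$
F(z)q(z)s(z)=\sum_iF(\lambda_i)\,\frac{q(\lambda_i)s(\lambda_i)}{\chi'(\lambda_i)}\,\frac{\chi(z)}{z-\lambda_i}.
$$

By the first bound of Lemma 1, $|F(\lambda_i)|=|l_i^TF(J)m|/|l_i^Tm|\le N^2\|F(J)m\|$. By the other two bounds, the exponential factors cancel. Hence $|F(z)|\le N^C\|F(J)m\|$, which proves (E1).

*Step 2: an approximate solution.* Choose a disc set $B$ with $\bar Q\subset B$ and $\bar B\subset\mathbb D$, and take $A=\mathbb C\setminus B$. By Lemma 4, $\tilde f=f\mathbf 1_{\mathbb D_e}$ lies in $\mathcal H_B$. The constant $1=\mathcal K(\cdot,\infty)$ is a unit vector in this space. The function $1-\tilde f$ is orthogonal to it and has squared norm $\mathcal I(f,B)-1$.

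Given $\varepsilon>0$, choose a finite sum $h=\sum_jb_j(\mathcal K(\cdot,w_j)-1)$ within distance $\varepsilon$ of $1-\tilde f$. Put $n_0=\sum_jb_j\overline{y(w_j)}$. Since $n_0=\Pi n_0$, the function

$$
f_0(z)=1-n_0^T(z-J)^{-1}m=1-n_0^Ty(z)
$$

is holomorphic on $B$. By Lemma 2, $\|n_0\|\to\|h\|$ and $f_0\to1-h$ locally uniformly. On compact subsets of $B\cup\mathbb D_e$, we thus have $|f_0-\tilde f|\le C\varepsilon$ for large $N$. Here and below, $C$ is independent of $\varepsilon$.

*Step 3: exact zeros.* Fix a cycle $\Gamma$ in $B\setminus\bar Q$ that winds once around $\bar Q$ and around no point outside $B$. On $\Gamma$, we have $|f_0|\le C\varepsilon$. By (E1), the map

$$
F(J)m\ \longmapsto\ -\frac1{2\pi i}\oint_\Gamma Ff_0\,dz\qquad(F\in\mathcal R)
$$

is a well-defined linear functional of norm at most $C\varepsilon$. It therefore equals $n_1^TF(J)m$ for some vector with $\|n_1\|\le C\varepsilon$.

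Since $F(z)(z-J)^{-1}=O(z^{-2})$ at infinity, its residues at the $z_j$ sum to $-F(J)$. Hence

$$
\sum_j\operatorname{Res}_{z_j}F(z)\big[1-(n_0+n_1)^T(z-J)^{-1}m\big]=0\qquad\text{for all }F\in\mathcal R .
$$

Taking $F=(z-z_j)^{-k}$ with $1\le k\le K_j$ shows that the bracket vanishes to order at least $K_j$ at $z_j$.

Since $\nu$ is symmetric, the same holds for the conjugate vector, and hence for $n=\operatorname{Re}(n_0+n_1)$. By Eq. (2), $\mu_W\ge\nu$. Since $\theta$ is real, we also have

$$
\sup_{|z|=2}|f_N-f|\le C\varepsilon,\qquad 1+\|n\|^2\le\mathcal I(f,B)+C\varepsilon .
$$

*Step 4: the remaining eigenvalues.* Let $\varepsilon\to0$ and then $B\downarrow\bar Q$, recalling that $\partial Q$ has zero area. A diagonal choice gives readouts with $\theta(n)\to\theta$, $\mu_W\ge\nu$ and $\limsup(1+\|n\|^2)\le\mathcal I(f,Q)$.

Let $\mu'$ be any limit point of $\mu_W$. Then $\mu'\ge\nu$. By Appendix D, $\mu'$ is admissible and $\mathcal I(f,\Omega_{\mu'})\le\mathcal I(f,Q)$.

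The function $U-U_{\mu'}$ is nonnegative, and its Laplacian is at most $2\pi(a-\nu)$. It therefore dominates $u_\nu$, so $\Omega_{\mu'}\supset Q$. Adding a set of positive area to $Q$ strictly increases $\mathcal I$, so $a(\Omega_{\mu'}\setminus Q)=0$. Since $\mu'=\sigma$ outside $\Omega_{\mu'}$, we get $\mu'\ge\nu+\beta=\mu$. Both are probability measures, so $\mu'=\mu$.

*Proof of Theorem 1.* For $L=0$, we have $\mathcal S(0)=\{(0,\sigma)\}$, and the theorem is the circular law. Let $L>0$. By the construction above and Lemma 6, every point of $\mathcal S(L)$ is a limit of points of $\mathcal S_N(L)$. By Appendix D, there are no other limit points. All these sets lie in one compact space. Hence $\mathcal S(L)$ is compact, and the convergence holds in Hausdorff distance. ∎

## Appendix F: Collapse onto the origin at finite size

We prove Proposition 3. We may take $m$ to be a fixed unit vector. Put $G=J^{-1}$. By Eq. (2), the conditions on $n$ are

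$$
n^TGm=-1,\qquad n^TG^km=0\quad(2\le k\le K).
$$

Orthonormalize $m,Gm,\dots,G^{K-1}m$ to obtain $e_1,\dots,e_K$. Let $Ge_k=\sum_{j\le k}S_{jk}v_j$ be the QR decomposition of $(Ge_1,\dots,Ge_K)$.

The vector $e_{k+1}$ is determined by $Ge_1,\dots,Ge_k$ and is orthogonal to $e_1,\dots,e_k$. By induction and the right orthogonal invariance of $G$, the tuple $(Ge_1,\dots,Ge_K)$ has the law of the first $K$ columns of $G$. By left invariance, $(v_j)$ is a uniformly distributed frame independent of $S$. The matrix $N(S^TS)^{-1}$ is distributed as a $K\times K$ Schur complement of $NJJ^T$. It is therefore Wishart with $K$ degrees of freedom.

The $e_k$ are the orthonormalization of $m,v_1,\dots,v_{K-1}$. Let $b$ be the vector in their span with $b^Tm=1$ and $b\perp v_1,\dots,v_{K-1}$. Let $\hat b$ be its coordinate vector in the basis $(e_k)$. The conditions on $n$ read $n^TGe_k=-\hat b_k$, so the least value of $\|n\|^2$ is $\hat b^T(S^TS)^{-1}\hat b$.

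Since $\hat b$ is independent of $S$, this value equals $\|b\|^2Y_1/N$ with $Y_1$ chi-squared and independent of $b$. Finally, $\|b\|^{-2}$ is the squared distance from $m$ to a uniformly distributed subspace of dimension $K-1$. This has the law of $Y_2$. ∎

## Appendix G: Two correlated structure vectors

We prove Theorem 4.

*Part (ii).* By (K1) and submultiplicativity,

$$
\sup_{|z|=r}\|(z-J)^{-1}\|\le\sum_{k\ge0}(k+1)r^{-k-1}+o(1)=\frac r{(r-1)^2}+o(1).
$$

Apply Jensen's formula to $f_N$ on $|z|\ge r$.

*Part (i), Step 1: a resolvent bound.* Let $B$ be the union of a rational disc, with center $z_0$ and radius $\varrho$, and its mirror image. For a symmetric subset $I$ of the eigenvalues in $B$, order the Schur form as follows: first $I$, then the eigenvalues outside $B$, then the rest. Let $J^I$ be the middle diagonal block. We claim that with high probability,

$$
\max_I\|(z_0-J^I)^{-1}\|\le C .
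\tag{G1}
$$

Condition on the spectrum and fix $I$. Cut $J^I$ into at most $b$ consecutive groups of size at most $N/b+2$, without splitting $2\times2$ blocks. Choose the constant $b$ so large that each diagonal group of $X$ has expected norm at most $\varrho/4$. Its norm is then at most $\varrho/2$ with probability at least $1/2$.

By Gaussian isoperimetry and (K4), the following hold outside an event of probability $(b+1)e^{-Nt^2/2}+2^Ne^{-Nt^2/4}$.

- Each diagonal group of $X$ is a sum of two strictly block upper triangular matrices, one of operator norm at most $\varrho/2$ and one of Frobenius norm at most $t$.
- We have $\|X\|\le2+t$ and $\sum\delta^2\le t^2$.

Triangularize the $2\times2$ blocks unitarily. Each diagonal group of $z_0-J^I$ then has the form $M-Y$. Here $M$ is upper triangular with $\|M^{-1}\|\le2/\varrho$, and $Y$ is strictly upper triangular with $\|Y\|_F\le2t$.

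For a strictly upper triangular matrix $H$ with row norms $\alpha_i$, repeated use of the Cauchy–Schwarz inequality gives

$$
\|H^k\|^2\le\sum_{i_1<\dots<i_k}\alpha_{i_1}^2\cdots\alpha_{i_k}^2\le\frac{\|H\|_F^{2k}}{k!}.
$$

With $H=M^{-1}Y$, the Neumann series bounds $\|(M-Y)^{-1}\|$ by a constant. Back substitution over the groups then bounds $\|(z_0-J^I)^{-1}\|$ by a constant.

For a large constant $t$, the failure probability is below $3^{-N}$. There are at most $2^N$ choices of $I$, which proves (G1). We add (G1), for all rational discs, to the definition of a good sequence.

*Part (i), Step 2: conclusion.* Suppose that, along a good sequence, there are matrices $P$ with $\|P\|\to0$ and $\mu_{J+P}\to\mu\ne\sigma$. Write $P=mn^T$ with $\|m\|=\|n\|\to0$, where $m$ is now arbitrary. Steps 1 and 2 of Appendix D still apply. Hence $\Omega_\mu$ is nonempty and contains the closure of a set $B$ as above. Moreover, (D1) holds and $\tilde f_N\to0$ in measure on $B$.

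Let $I$ consist of the $\lambda_i\in B$ with $|n^Tr_i|\le e^{-cN/2}$. By (D1), the other $\lambda_i\in B$ satisfy $|l_i^Tm|\le e^{-cN/2}$. Define

$$
n'=n-\sum_{\lambda_i\in I}(n^Tr_i)\,l_i,\qquad
m'=m-\sum_{\lambda_i\in B\setminus I}(l_i^Tm)\,r_i .
$$

By (K2), both vectors tend to zero in norm, and $\tilde f_N(z)=1-n'^T(z-J)^{-1}m'$.

In the Schur basis associated with $I$, the first block of $n'$ and the last block of $m'$ vanish. Only the middle block of the triangular resolvent contributes, so

$$
|\tilde f_N(z)-1|\le\|n'\|\,\|m'\|\,\|(z-J^I)^{-1}\| .
$$

By (G1), the right-hand side tends to zero uniformly on a fixed disc about $z_0$. This contradicts $\tilde f_N\to0$ in measure on $B$. ∎

## References

[1] F. Schuessler, A. Dubreuil, F. Mastrogiuseppe, S. Ostojic, and O. Barak, *Dynamics of random recurrent networks with correlated low-rank structure*, Phys. Rev. Research **2**, 013111 (2020); arXiv:1909.04358.

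[2] H. Sompolinsky, A. Crisanti, and H.-J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[3] F. Mastrogiuseppe and S. Ostojic, Neuron **99**, 609 (2018).

[4] H. Jaeger and H. Haas, Science **304**, 78 (2004).

[5] D. Sussillo and L. F. Abbott, Neuron **63**, 544 (2009).

[6] T. Tao and V. Vu, with an appendix by M. Krishnapur, Ann. Probab. **38**, 2023 (2010).

[7] K. Rajan and L. F. Abbott, Phys. Rev. Lett. **97**, 188104 (2006).

[8] T. Tao, Probab. Theory Relat. Fields **155**, 231 (2013).

[9] P. Bousseyroux and M. Potters, arXiv:2601.10427; G. Dubach, A. Fares, and L. Thomas, arXiv:2606.16609.

[10] W. M. Wonham, IEEE Trans. Autom. Control **12**, 660 (1967).

[11] L. Logiaco, L. F. Abbott, and S. Escola, Cell Rep. **35**, 109090 (2021).

[12] P. Śniady, J. Funct. Anal. **193**, 291 (2002); A. Guionnet, P. M. Wood, and O. Zeitouni, Proc. Amer. Math. Soc. **142**, 667 (2014).

[13] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, IEEE Trans. Autom. Control **52**, 1391 (2007).

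[14] A. Edelman, J. Multivariate Anal. **60**, 203 (1997).

[15] K. Dykema and U. Haagerup, *DT-operators and decomposability of Voiculescu's circular operator*, Amer. J. Math. **126**, 121 (2004).

[16] J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998).

[17] K. F. Clancey, *An exponential kernel associated with operators that have one-dimensional self-commutators*, arXiv:1808.09487; M. Martin and M. Putinar, *Lectures on Hyponormal Operators* (Birkhäuser, 1989).

[18] B. Gustafsson and M. Putinar, *Hyponormal Quantization of Planar Domains*, Lecture Notes in Math. 2199 (Springer, 2017).

[19] S. Geman, Ann. Probab. **14**, 1318 (1986); Z. D. Bai and Y. Q. Yin, Probab. Theory Relat. Fields **73**, 555 (1986).

[20] J. Jalowy, *The Wasserstein distance to the circular law*, arXiv:2111.03595, Theorem 1.

[21] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, *Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations*, arXiv:2005.08930; V. Jain, A. Sah, and M. Sawhney, Ann. Probab. **49**, 3011 (2021).

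[22] N. Lehmann and H.-J. Sommers, Phys. Rev. Lett. **67**, 941 (1991).

[23] N. Aronszajn, Trans. Amer. Math. Soc. **68**, 337 (1950).

[24] M. Sakai, *Quadrature Domains*, Lecture Notes in Math. 934 (Springer, 1982); L. Levine and Y. Peres, J. Anal. Math. **111**, 151 (2010), Secs. 2 and 6.

[25] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. (North-Holland, 1990).
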